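# Argmin processes in growing dimension: Sharp thresholds for convexity arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato [J. Multivariate Anal. 100 (2009) 1816–1829] showed that, in fixed dimension, the argmin process of a parametrized convex objective function is controlled by the errors of that function at fixed arguments. We determine how small these errors must be when the dimension $d$ grows. Suppose the approximating function is non-stochastic, convex and locally quadratic, and its minimum point is an $\alpha$-Hölder function of an index in $[0,1]^q$, all with constants free of $d$. Suppose that at each fixed argument the error, maximized over the index, exceeds a level $\epsilon=O(d^{-2})$ with probability at most $\eta$. These conditions guarantee uniform consistency if and only if $\eta\psi(d)\to0$. With $p=q/\alpha$, the threshold $\psi(d)$ is $d^{p/2}$ for $p<2$ and $(d/\log d)^{p-1}$ for $p>2$. At $p=2$ it is $d\log d/\log\log d$ for Lipschitz surfaces and $d(\log d)^2/\log\log d$ for $1/2$-Hölder curves. The last order is also the threshold for a typical path of the normalized $d$-dimensional Brownian bridge.

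*AMS subject classifications:* 62F12, 60G15, 52A41

*Keywords:* Argmin process; Brownian bridge; Convexity argument; Covering number; Increasing dimension; Lower bound

## 1. Introduction

This paper determines how far the convexity argument for argmin processes extends when the number of parameters diverges. Let $f(x,\tau)$ be a random function and $g(x,\tau)$ a non-stochastic function on $\mathbb R^d\times T$. Both are convex in $x$, with minimum points $\hat x(\tau)$ and $a(\tau)$, respectively. Put

$$\Delta(x)=\sup_{\tau\in T}|f(x,\tau)-g(x,\tau)|,$$

and suppose we know only that

$$\mathrm P^*(\Delta(x)>\epsilon)\le\eta\quad\text{for each fixed }x.\tag{1}$$

How small must $\epsilon$ and $\eta$ be for $\hat x(\cdot)$ to be uniformly close to $a(\cdot)$?

Quantile regression gives the standard example. There $\tau$ is the quantile level. In a consistency proof, $a(\cdot)$ is the curve of true coefficients. In the local quadratic approximation, $a(\cdot)$ is a linear transform of a process that converges to a vector of Brownian bridges. Both smooth and rough paths are therefore of interest. A threshold or a penalty level adds a coordinate to the index.

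For random vectors, convexity arguments were developed by Pollard [2], Hjort and Pollard [3] and Geyer [4]. Kato [1] extended them to processes, and (1) is the quantitative form of his conditions (8) and (10). Further argmin theorems are due to Germain and Roueff [5], Chao and Cheng [6], Ferger [7] and Brunel [8]. These limit theorems keep $d$ fixed. Results for increasing $d$, such as those of He and Shao [9] and Belloni et al. [10], use the sampling structure of the objective function and not merely (1).

The closest quantitative work comes from bandit optimization. Bubeck and Eldan [11] attach to one convex function a measure that detects every convex competitor with a sufficiently lower minimum value, at a cost polynomial in $d$. Lattimore [12] improved the cost. In our problem one measure must serve a whole family of functions whose minimum points move with $\tau$. We are not aware of earlier sharp bounds on the cost of this motion.

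Our main result (Theorem 2) identifies that cost. Let $T=[0,1]^q$, let $a(\cdot)$ be $\alpha$-Hölder with constant one, where $0<\alpha\le1$, and put $p=q/\alpha$. Define

$$\psi(d)=\begin{cases}d^{p/2},&p<2,\\ d(\log d)^2/\log\log d,&(q,\alpha)=(1,1/2),\\ d\log d/\log\log d,&(q,\alpha)=(2,1),\\ (d/\log d)^{p-1},&p>2.\end{cases}\tag{2}$$

Suppose $g$ is locally quadratic in the sense of Assumption 1. For large $d$, small $r$ and $\epsilon\le(r/d)^2$, the largest value of $\mathrm P^*(\sup_\tau\|\hat x(\tau)-a(\tau)\|>r)$ compatible with (1) is of exact order

$$\min\{1,\ \eta\,r^{-p}\psi(d)\}.$$

Thus polynomially small error probabilities suffice. This cannot be obtained from uniform convergence of $f-g$ on balls, which may fail even when $\epsilon=0$ and $\eta=2^{-d}$ (Remark 3). In the other direction, the factor $\psi(d)$ is needed even when $g$ is exactly quadratic and $\epsilon=0$. The metric dimension $p$ does not determine the threshold, since the two cases with $p=2$ differ. Theorem 3 shows that a typical Brownian bridge path attains the larger of these two orders.

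The lower bounds concern what follows from convexity and (1). A particular estimator may do better because of additional structure, such as independent summands. For $p\ge2$ and $\epsilon$ much larger than $(r/d)^2$, our upper and lower bounds do not match up to a constant factor.

Section 2 proves a bound for an arbitrary index set and deduces the upper bound for Hölder paths. Section 3 constructs the matching examples. Two technical proofs are in the Appendix.

We write $\mathrm P^*$ for outer probability and $\xrightarrow{p}$ for convergence in outer probability. No measurability of $\Delta(x)$ or $\hat x(\tau)$ is assumed. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a prime denotes transposition. The closed unit ball, in the dimension given by the context, is $\mathbb B$, and the unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$. Positive constants $c,C$ may change between occurrences, but never depend on $d,r,\epsilon$ or $\eta$. The symbol $\asymp$ means equality up to such constants.

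## 2. Argmin processes in growing dimension

### 2.1. A bound for a general index set

**Assumption 1.** There is a constant $\kappa\ge1$ such that the following hold for every $\tau\in T$.

(i) For every $\omega$, the function $f(\cdot,\tau,\omega):\mathbb R^d\to\mathbb R$ is convex and is minimized at $\hat x(\tau,\omega)$.

(ii) The function $g(\cdot,\tau)$ is non-stochastic, convex and differentiable. There are a point $a(\tau)$ and a symmetric matrix $Q(\tau)$, with eigenvalues in $[1/\kappa,\kappa]$, such that

$$\|\nabla g(a(\tau)+u,\tau)-Q(\tau)u\|\le\kappa\|u\|^2\quad\text{for }\|u\|\le1.$$

Condition (ii) makes $a(\tau)$ the unique minimum point of $g(\cdot,\tau)$. It holds for the quadratic function in Theorem 2 of [1] once the linear term is fixed.

We need two covering numbers of a bounded set $A\subset\mathbb R^d$. Let $N_1(A,\gamma)$ be the least number of closed balls of radius $\sqrt\gamma$ that cover $A$. A *$\gamma$-cell* is a set of the form

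$$w+M\mathbb B+\gamma\mathbb B,\qquad\|M\|_F^2\le\gamma,$$

where $w\in\mathbb R^d$ and $M$ is a matrix with $d$ rows. Let $N_2(A,\gamma)$ be the least number of $\gamma$-cells that cover $A$.

**Theorem 1.** *Suppose Assumption 1 holds and $A=a(T)$ is bounded. There are constants $c,C$, depending only on $\kappa$, with the following property. Let $0<r\le1$, $0<\gamma\le c$ and $0\le\epsilon\le c\gamma r^2$. If (1) holds for every $x$ with $\operatorname{dist}(x,A)<r$, then*

$$\mathrm P^*\Big(\sup_{\tau}\|\hat x(\tau)-a(\tau)\|>r\Big)\le C\eta\big\{N_1(A/r,\gamma)e^{Cd\gamma}+N_2(A/r,\gamma)\big\}\exp\Big(\frac{Cd\epsilon^2}{r^4\gamma^3}\Big).\tag{3}$$

Two remarks precede the proof.

**Remark 1.** The factor $e^{Cd\gamma}$ multiplies only $N_1$. When $N_2$ is much larger than $N_1$, we may therefore take $\gamma$ much larger than $1/d$. This is the source of the logarithms in the denominators of (2).

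**Remark 2.** If the errors can be controlled at the moving arguments $a(\tau)+x$, then recentering gives $A=\{0\}$, and both covering numbers equal one. The covering numbers are the price of controlling errors only at arguments that do not move with $\tau$.

For $K\ge1$, $a\in\mathbb R^d$ and $e\in\mathbb S^{d-1}$, define

$$\Gamma_K(a,e)=\{x:e'(x-a)\ge K(\|x-a\|^2+\gamma)\}.$$

Every point of this set is within distance $1/K$ of $a$.

**Lemma 1.** *For $K\ge1$ there are $c,C$, depending only on $K$, such that the following holds. For every bounded $A$ and $0<\gamma\le c$, there is a Borel measure $\nu$ with*

$$\nu(\mathbb R^d)\le C\{N_1(A,\gamma)e^{Cd\gamma}+N_2(A,\gamma)\}$$

*and $\nu(\Gamma_K(a,e))\ge1$ for all $a\in A$ and $e\in\mathbb S^{d-1}$.*

**Proof.** Put $L=5000K$ and assume $\gamma\le L^{-2}$. Take minimal covers of $A$ by balls $z_i+\sqrt\gamma\,\mathbb B$ and by cells $w_j+M_j\mathbb B+\gamma\mathbb B$. The $j$th cell meets $A$ and lies within $2\sqrt\gamma$ of $w_j$. Hence we can choose $i(j)$ with $\|w_j-z_{i(j)}\|\le3\sqrt\gamma$.

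Let $Z,Z_j$ be standard normal vectors, and let $\xi$ be an independent standard normal variable. Define

$$V=\sqrt{\gamma/d}\,Z,\qquad V_j=3\{M_jZ_j+\xi(w_j-z_{i(j)})\},$$

and, for a sufficiently large absolute constant $C_0$,

$$\nu=C_0e^{L^2d\gamma}\sum_i\operatorname{Law}(z_i+V)+20\sum_j\operatorname{Law}(z_{i(j)}+V_j).$$

This measure has the required total mass.

Fix $e$ and a point $a$ in the $j$th cell. Write $z=z_{i(j)}$ and

$$\sigma^2=\|M_j'e\|^2+\{e'(w_j-z)\}^2.$$

Then $\|a-z\|\le5\sqrt\gamma$ and $e'(a-z)\le2\sigma+\gamma$. It follows that $z+v\in\Gamma_K(a,e)$ whenever

$$e'v\ge2\sigma+2K\|v\|^2+52K\gamma.\tag{4}$$

Suppose first that $\sigma\ge2000K\gamma$. We have $e'V_j\sim N(0,9\sigma^2)$ and $\mathrm E\|V_j\|^2\le90\gamma$. With probability at least $0.15-0.1=1/20$, both $e'V_j\ge3\sigma$ and $\|V_j\|^2\le900\gamma$. On this event $V_j$ satisfies (4).

Suppose next that $\sigma<2000K\gamma$. Consider the two independent events

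$$L\sqrt{d\gamma}\le e'Z\le L\sqrt{d\gamma}+1,\qquad\|V-(e'V)e\|^2\le2\gamma.$$

The second has probability at least $1/2$, so their intersection has probability at least $C_0^{-1}\exp(-L^2d\gamma)$. On the intersection, $e'V\ge L\gamma$ and $\|V\|^2\le(L\gamma+\sqrt\gamma)^2+2\gamma\le6\gamma$. Thus $V$ satisfies (4).

In both cases $\nu(\Gamma_K(a,e))\ge1$. □

**Proof of Theorem 1.** Replacing $f,g$ by $r^{-2}f(r\,\cdot,\tau)$ and $r^{-2}g(r\,\cdot,\tau)$ preserves Assumption 1, so we may take $r=1$. Put $K=3\kappa^2$. Take $\nu$ from Lemma 1 with $9K$ in place of $K$, and set

$$\mu=\nu*N(0,\gamma I/d),\qquad s=\frac\epsilon\gamma+\frac18\sqrt{\frac\gamma d},\qquad\chi=\exp(8ds^2/\gamma).$$

For $c\le1/8$ we have $0<s\le1/4$ and $\chi\le\exp(16d\epsilon^2/\gamma^3+1/4)$. The random set

$$D=\{x:\operatorname{dist}(x,A)<1,\ \Delta(x)>\epsilon\}$$

is open, because $\Delta$ is a supremum of continuous functions.

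Fix $\omega$ and $\tau$ for which $R=\|\hat x(\tau)-a(\tau)\|>1$, and suppress them from the notation. We show that $\mu(D)\ge1/(64\chi)$. Put

$$\theta=(\hat x-a)/R,\qquad e=Q\theta/\|Q\theta\|,\qquad\lambda=s/R,\qquad y(x)=x+\lambda(\hat x-x).$$

Since $\hat x$ minimizes the convex function $f$, we have $f(y(x))\le f(x)$. For $x=a+u\in\Gamma_K(a,e)$, convexity of $g$ and Assumption 1(ii) give

$$g(y(x))-g(x)\ge s\nabla g(x)'(\theta-u/R)\ge s\{\|Q\theta\|\,e'u-3\kappa\|u\|^2\}\ge3s\gamma>2\epsilon.$$

Both $x$ and $y(x)$ are within $1/3+s<1$ of $a$. Therefore

$$x\in\Gamma_K(a,e)\quad\Longrightarrow\quad x\in D\ \text{ or }\ y(x)\in D.\tag{5}$$

Now fix $x_0\in\Gamma_{9K}(a,e)$. Let $P_0=N(x_0,\gamma I/d)$, and let $P_1$ be the image of $P_0$ under $y(\cdot)$. With $P_0$-probability at least $1/4$, we have $e'(x-x_0)\ge0$ and $\|x-x_0\|^2\le4\gamma$. These inequalities imply $x\in\Gamma_K(a,e)$. By (5),

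$$P_0(D)+P_1(D)\ge1/4.$$

The law $P_1$ is normal with mean $y(x_0)$ and covariance $\beta\gamma I/d$, where $\beta=(1-\lambda)^2$. Here $1-\beta\le2s\le1/2$ and $\|y(x_0)-x_0\|\le2s$. Gaussian integration gives

$$\int\Big(\frac{\mathrm dP_1}{\mathrm dP_0}\Big)^2\mathrm dP_0=\{1-(1-\beta)^2\}^{-d/2}\exp\Big\{\frac{d\|y(x_0)-x_0\|^2}{(2-\beta)\gamma}\Big\}\le e^{4ds^2+4ds^2/\gamma}\le\chi.$$

By the Cauchy–Schwarz inequality, $P_1(D)\le\{\chi P_0(D)\}^{1/2}$. The same bound holds trivially for $P_0(D)$. Hence $P_0(D)\ge1/(64\chi)$. Integrating over $x_0\in\Gamma_{9K}(a,e)$ with respect to $\nu$ yields $\mu(D)\ge1/(64\chi)$.

Finally, $\mathrm P^*(x\in D)\le\eta$ for every $x$. By Lemma 5 in Appendix A.1, the left side of (3) is at most $64\chi\eta\,\nu(\mathbb R^d)$. This proves (3). □

### 2.2. Sharp thresholds for Hölder paths

From now on $T=[0,1]^q$, $0<\alpha\le1$ and $p=q/\alpha$. Fix $\kappa\ge1$. Call $(f,g,\hat x)$ *admissible for $(d,\epsilon,\eta)$* if it satisfies Assumption 1, satisfies (1) for all $x\in\mathbb R^d$, and has

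$$\|a(t)-a(s)\|\le\|t-s\|^\alpha\quad\text{for all }s,t\in T.\tag{6}$$

Let $\mathcal R(d,r,\epsilon,\eta)$ be the supremum of $\mathrm P^*(\sup_\tau\|\hat x(\tau)-a(\tau)\|>r)$ over all admissible triples.

**Theorem 2.** *There are constants $c,C,d_0$, depending only on $(q,\alpha,\kappa)$, such that for $d\ge d_0$, $0<r\le c$, $0\le\epsilon\le cr^2$ and $0<\eta\le1$,*

$$\mathcal R(d,r,\epsilon,\eta)\le C\eta r^{-p}\psi(d)\,e^{Cd\sqrt\epsilon/r},\tag{7}$$

$$\mathcal R(d,r,\epsilon,\eta)\ge\min\Big\{1,\ c\eta r^{-p}\big(\psi(d)+d^{p/2}e^{cd\sqrt\epsilon/r}\big)\Big\}.\tag{8}$$

*In particular, $\mathcal R(d,r,\epsilon,\eta)\asymp\min\{1,\eta r^{-p}\psi(d)\}$ when $\epsilon\le(r/d)^2$.*

We prove (7) here and (8) in Section 3. In the four cases of (2), let $\Psi(\gamma)$ be, respectively,

$$\gamma^{-p/2},\qquad\gamma^{-1}\log^2(1/\gamma),\qquad\gamma^{-1}\log(1/\gamma),\qquad\gamma^{1-p}.$$

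Let $\lambda_d$ be $1$, $\log\log d$ or $\log d$ according as $p<2$, $p=2$ or $p>2$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *Let $a:[0,1]^q\to\mathbb R^d$ be $\alpha$-Hölder with constant $L\ge1$. Let $0<\gamma\le1/3$ and $A\subset a([0,1]^q)+(\gamma/2)\mathbb B$. Then*

$$N_1(A,\gamma)\le CL^p\gamma^{-p/2},\qquad N_2(A,\gamma)\le CL^p\Psi(\gamma),$$

*where $C$ depends only on $(q,\alpha)$.*

**Proof of (7).** The argument works for every $r\le1$. Put $\delta=\sqrt\epsilon/r$, $\gamma_d=c_0\lambda_d/d$ and $\gamma=\max(\gamma_d,\delta)$. For large $d$ and small $\delta$, Theorem 1 applies, because $\epsilon/r^2\le\gamma^2$. The last factor in (3) is at most $e^{Cd\delta}$. Apply Lemma 2 with $L=1/r$. Since $\gamma^{-p/2}$ and $\Psi(\gamma)$ decrease in $\gamma$, the right side of (3) is at most

$$C\eta r^{-p}\{\gamma_d^{-p/2}e^{Cc_0\lambda_d}+\Psi(\gamma_d)\}e^{Cd\delta}.$$

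Choose $c_0$ so that $Cc_0\le1$ and, when $p>2$, also $Cc_0<p/2-1$. Both terms in braces are then $O(\psi(d))$. □

Applying Theorem 2 with $r$ fixed gives the following criterion.

**Corollary 1.** *Fix $(q,\alpha,\kappa)$. Let $d_n\to\infty$, $\epsilon_n=O(d_n^{-2})$ and $0<\eta_n\le1$. Then $\sup_\tau\|\hat x_n(\tau)-a_n(\tau)\|\xrightarrow{p}0$ for every sequence of triples admissible for $(d_n,\epsilon_n,\eta_n)$ if and only if $\eta_n\psi(d_n)\to0$.*

There is little room to relax the condition on $\epsilon_n$ while $\eta_n$ decays polynomially. By (8) and the monotonicity of $\mathcal R$ in $\epsilon$, no fixed negative power of $d_n$ is sufficient if $d_n^2\epsilon_n/(\log d_n)^2\to\infty$.

## 3. Examples

### 3.1. Perturbation inside a ball

All our examples have the form

$$g(x,\tau)=\tfrac12\|x\|^2-x'a(\tau),\qquad f(x,\tau)=g(x,\tau)-\tfrac12(\rho-\|x-z\|)_+^2,\tag{9}$$

with a random center $z$ and a random radius $\rho$. The error $f-g$ does not depend on $\tau$, and $g$ satisfies Assumption 1(ii) with $Q=I$.

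**Lemma 3.** *The function $f(\cdot,\tau)$ in (9) is convex and attains its minimum. If $\|a(\tau)-z\|<\rho$, its unique minimum point is $z$.*

**Proof.** Up to a term free of $x$,

$$f(x,\tau)=h(\|x-z\|)+(x-z)'(z-a(\tau)),$$

where $h(s)=\rho s-\rho^2/2$ for $s\le\rho$ and $h(s)=s^2/2$ for $s\ge\rho$. This is a reversed Huber function [13]. It is convex and increasing, and $h(s)\ge h(0)+\rho s$. These facts and its quadratic growth give the assertions. □

**Remark 3.** Take $\rho=1$ and $z$ uniform on $2\mathbb B$. Then (1) holds with $\epsilon=0$ and $\eta=2^{-d}$, while $\sup_{x\in2\mathbb B}\Delta(x)=1/2$. If we also allow the random choice $a=z+e/2$, with $e$ a unit vector, then $a$ is bounded and $\|\hat x-a\|=1/2$. Thus no polynomial bound holds for a general random linear term under (1) alone. When $a(\cdot)$ is random, our theorems apply to (1) taken conditionally on $a(\cdot)$.

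Lemma 3 reduces (8) to a geometric problem. Suppose we have a path satisfying (6) and a random triple $(\tau,z,\rho)$ such that

$$r<\|a(\tau)-z\|<\rho\ \text{ always},\qquad\sup_x\mathrm P\big(\|x-z\|<\rho-\sqrt{2\epsilon}\big)\le\eta_0.\tag{10}$$

Use (9) with probability $\min(1,\eta/\eta_0)$, and set $f=g$ otherwise. The result is admissible, so

$$\mathcal R(d,r,\epsilon,\eta)\ge\min(1,\eta/\eta_0).\tag{11}$$

We use two classical results. By Assouad's theorem [14], there are $d_b$ and $C_b$, depending only on $(q,\alpha)$, and a map $b:[0,1]^q\to\mathbb R^{d_b}$ such that

$$\|t-s\|^\alpha\le\|b(t)-b(s)\|\le C_b\|t-s\|^\alpha.\tag{12}$$

For $\alpha=1$ we take the identity. We assume $d\ge d_b$ and regard $\mathbb R^{d_b}$ as a subspace of $\mathbb R^d$. By Kirszbraun's theorem [15], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

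### 3.2. Independent directions

Let $a=b/C_b$. Take $\tau$ uniform on $[0,1]^q$ and, independently, $\theta$ uniform on $\mathbb S^{d-1}$. Put

$$z=a(\tau)+2r\theta,\qquad\rho=2r(1+1/d),\qquad\delta=\sqrt{2\epsilon}/(2r)\le1.$$

Fix $x$ and write $u=(x-a(\tau))/(2r)$. The event in (10) is $\|u-\theta\|<1-\delta+1/d$, which implies

$$2u'\theta>\|u\|^2+\delta-3/d.$$

Use the standard bound $\mathrm Ee^{v'\theta}\le e^{\|v\|^2/(2d)}$ with $v=du/2$. By Markov's inequality, the conditional probability of the event given $\tau$ is at most

$$\exp(3/4-d\delta/4-d\|u\|^2/8).$$

Let $t_0$ minimize $\|x-a(t)\|$. Then

$$\|x-a(t)\|\ge\tfrac12\|a(t)-a(t_0)\|\ge c\|t-t_0\|^\alpha.$$

Integrating over $\tau$ gives (10) with

$$\eta_0=Ce^{-d\delta/4}\int_{\mathbb R^q}e^{-cd\|t\|^{2\alpha}/r^2}\,\mathrm dt\le Cr^pd^{-p/2}e^{-d\delta/4}.$$

By (11), this supplies the second term in (8). It proves all of (8) when $p<2$.

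### 3.3. Directions correlated with the path

For $p\ge2$ we need more balls with little overlap. We obtain them by pointing the ball at each index away from the rest of the path.

Let $G\subset[0,1]^q\cap n^{-1}\mathbb Z^q$, and let $(X_t,Y_t)_{t\in G}$ be centered, jointly Gaussian real variables.

**Assumption 2.** The following hold with constants $B\ge1$ and $\gamma>0$.

(i) $B^{-1}\|t-s\|^{2\alpha}\le\mathrm E(X_t-X_s)^2\le B\|t-s\|^{2\alpha}$ for all $s,t\in G$.

(ii) $\mathrm EY_t^2\ge1$ for all $t$, and the covariance matrix of $(Y_t)$ has eigenvalues at most $B$.

(iii) $\mathrm E(X_t-X_s)(Y_t-Y_s)\ge0$ for all $s,t$. For each $t$, this expectation is at least $\gamma$ for all but at most $1/\gamma$ points $s\in G$.

Take $d$ independent copies of the family. Let $a_t,\theta_t\in\mathbb R^d$ be $d^{-1/2}$ times the vectors of copies of $X_t$ and $Y_t$. Let $\mathcal B_t$ be the closed ball with center $a_t+\theta_t$ and radius $\|\theta_t\|$.

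**Lemma 4.** *Fix $B\ge1$ and $(q,\alpha)$ with $p\ge2$. Put*

$$\Lambda=1000(2B+2)(p+4),\qquad\gamma=\Lambda\lambda_d/d.$$

*Suppose that for each large $d$ we have a family satisfying Assumption 2, with $n^q\le d^p(\log d)^2$. Then, with probability tending to one as $d\to\infty$:*

*(a) no point of $\mathbb R^d$ belongs to more than $(4B+4)/\gamma$ of the balls $\mathcal B_t$;*

*(b) $\|a_t-a_s\|^2\le2B\|t-s\|^{2\alpha}$ and $1/2\le\|\theta_t\|^2\le2B$ for all $s,t\in G$.*

**Proof.** Part (b) follows from chi-square tail bounds, since $|G|$ is bounded by a power of $d$.

For (a), we first obtain a necessary condition for balls to intersect. For $S\subset G$, let bars denote averages over $S$, put $U_t=X_t-\bar X$, and define

$$\Phi_S=\sum_{t\in S}U_t^2+2\sum_{t\in S}Y_tU_t-|S|\bar Y^2.$$

With $z_t=a_t+\theta_t$, the average of the $d$ copies of $\Phi_S$ is

$$\hat\Phi_S=\sum_{t\in S}\|z_t-\bar z\|^2-\sum_{t\in S}\|\theta_t\|^2.$$

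Since $\bar z$ minimizes $x\mapsto\sum_{t\in S}\|z_t-x\|^2$,

$$\bigcap_{t\in S}\mathcal B_t\ne\emptyset\quad\Longrightarrow\quad\hat\Phi_S\le0.\tag{13}$$

Next we bound the probability of this event. The means of the first two terms of $\Phi_S$ are

$$v=\frac1{2|S|}\sum_{s,t\in S}\mathrm E(X_t-X_s)^2,\qquad w=\frac1{|S|}\sum_{s,t\in S}\mathrm E(X_t-X_s)(Y_t-Y_s)\ge0.$$

Also $\mathrm E(|S|\bar Y^2)\le B$. Call $S$ *separated* if $v+w\ge2B$. In that case $m_S:=\mathrm E\Phi_S\ge(v+w)/2$.

Assumption 2(ii) gives $\sum_t(\mathrm EY_tU_s)^2\le B\,\mathrm EU_s^2$. The Gaussian fourth-moment formula therefore yields

$$\operatorname{Var}\Big(\sum_{t\in S}Y_tU_t\Big)=\sum_{s,t\in S}\big\{\mathrm E(Y_tY_s)\mathrm E(U_tU_s)+\mathrm E(Y_tU_s)\mathrm E(Y_sU_t)\big\}\le2Bv.$$

The first and third terms of $\Phi_S$ have variances at most $2v^2$ and $2B^2$. For separated $S$ we conclude that

$$(\operatorname{Var}\Phi_S)^{1/2}\le\sqrt2(\sqrt v+\sqrt B)^2\le2\sqrt2(v+B)\le9m_S.$$

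Diagonalize $\Phi_S=\sum_i\beta_iZ_i^2$, with independent standard normal $Z_i$. Then $2\sum_i\beta_i^2\le81m_S^2$. Use $\mathrm Ee^{y(Z_i^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. With $u=1/(162m_S)$, this gives

$$\mathrm Ee^{-u\Phi_S}\le\exp(-um_S+81u^2m_S^2)=e^{-1/324}.$$

Consequently,

$$\mathrm P(\hat\Phi_S\le0)\le e^{-d/324}\quad\text{for every separated }S.\tag{14}$$

It remains to choose a small collection of separated sets. Put

$$k=\lceil(2B+1)/\gamma\rceil,\qquad\ell=\lfloor d/(\log d)^2\rfloor,\qquad h^{2\alpha}=8B^2/(\ell-1).$$

For large $d$ we have $2\le\ell\le2k$ and $k\le(2B+2)/\gamma$. Every $k$-element subset of $G$ is separated, because Assumption 2(iii) gives $w\ge k\gamma-1\ge2B$. Let $\mathcal S$ consist of:

- the $k$-element subsets of $G$ lying in a closed ball of radius $h$ centered at a point of $G$;
- the separated $\ell$-element subsets of $G$.

Every $S\subset G$ with $2k$ elements contains a member of $\mathcal S$. Indeed, suppose it contains none of the first kind. Then more than half of its pairs of distinct points are at distance greater than $h$. The average of $\mathrm E(X_t-X_s)^2$ over its distinct pairs is thus at least $h^{2\alpha}/(2B)$. Some $\ell$-element subset has at least the same average. For that subset, $v\ge(\ell-1)h^{2\alpha}/(4B)=2B$.

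A ball of radius $h$ contains at most

$$(2nh+1)^q\le K_0:=Cd^{p/2}(\log d)^{p+2}$$

points of $G$. Since $k\ge d/(\Lambda\log d)$, for large $d$ we have

$$\log(eK_0/k)\le(p/2-1)\log d+(p+3)\log\log d+O(1)\le(p+4)\lambda_d.$$

By the choice of $\Lambda$,

$$|\mathcal S|\le|G|(eK_0/k)^k+|G|^\ell\le|G|e^{d/1000}+e^{O(d/\log d)}.$$

By (14), with probability tending to one, $\hat\Phi_S>0$ for every $S\in\mathcal S$. By (13), no $2k$ of the balls then have a common point. □

We now give three families. In each, $B$ depends only on $(q,\alpha)$, the number $\gamma$ is as in Lemma 4, and for large $d$,

$$n^q\le d^p(\log d)^2,\qquad\gamma|G|\asymp\psi(d).\tag{15}$$

Put $m=\lfloor d^{1/3}\rfloor$ and $H=\sum_{j=1}^m1/j$. For large $d$ we have $H\asymp\log d$, $H\le\log d$ and $4m^2\le1/\gamma\le d$. The first part of (15) is immediate from these bounds in each case.

*The case $p>2$.* Let $n=\lfloor\gamma^{-1/\alpha}\rfloor$ and $G=\{1/n,\dots,1\}^q$. Take independent standard normal variables $Y_t$ and an independent standard normal vector $Z$. Set

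$$X_t=Z'b(t)+\gamma Y_t.$$

For $s\ne t$ we have $\gamma\le\|t-s\|^\alpha$, and

$$\mathrm E(X_t-X_s)^2=\|b(t)-b(s)\|^2+2\gamma^2,\qquad\mathrm E(X_t-X_s)(Y_t-Y_s)=2\gamma.$$

Assumption 2 holds with $B=C_b^2+2$. Moreover, $\gamma|G|\asymp\gamma^{1-p}\asymp\psi(d)$.

*The case $(q,\alpha)=(2,1)$.* Let $n=\lfloor\sqrt H/\gamma\rfloor$ and $G=\{1/n,\dots,1\}^2$. We use a discrete form of the truncated logarithm familiar from Moser [16]:

$$\phi(i)=\sum_{\|i\|_\infty<j\le m}\frac1j,\qquad i\in\mathbb Z^2.$$

For a coordinate unit vector $e$,

$$\sum_i\{\phi(i+e)-\phi(i)\}^2=\sum_{j=1}^m\frac{2(2j-1)}{j^2}\le4H.\tag{16}$$

Take independent standard normal variables $(\xi_i)_{i\in\mathbb Z^2}$ and an independent $Z\sim N(0,I_2)$. Set

$$X_t=Z't+\frac\gamma H\sum_i\phi(nt-i)\xi_i,\qquad Y_t=\xi_{nt}.$$

By (16) and the triangle inequality along a lattice path, the increment of the second term of $X$ has $L^2$ norm at most $2\gamma nH^{-1/2}\|t-s\|_1\le2\|t-s\|_1$. Hence Assumption 2(i) and (ii) hold with $B=9$. Furthermore,

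$$\mathrm E(X_t-X_s)(Y_t-Y_s)=\frac{2\gamma}H\{H-\phi(nt-ns)\}.$$

This is nonnegative, and equals $2\gamma$ for all but at most $4m^2$ points $s$. Thus (iii) holds, and $\gamma|G|\asymp H/\gamma\asymp\psi(d)$.

*The case $(q,\alpha)=(1,1/2)$.* Let $n=\lfloor(H/\gamma)^2\rfloor$ and $G=[1/4,3/4]\cap n^{-1}\mathbb Z$. Let $W$ be a standard Brownian motion, and put $\xi_i=\sqrt n\{W(i/n)-W((i-1)/n)\}$. Set

$$X_t=W(t)-tW(1),\qquad Y_t=\sum_{j=1}^m\frac{\xi_{nt-j}-\xi_{nt+j}}j.\tag{17}$$

For large $d$, all the indices lie in $\{1,\dots,n\}$. The kernel in (17) is the Hilbert kernel behind the sharpness of the Rademacher–Menshov inequality; see [17].

Assumption 2(i) follows from $\mathrm E(X_t-X_s)^2=|t-s|(1-|t-s|)$. Clearly $\mathrm EY_t^2\ge2$. By Parseval's identity, the eigenvalues of the covariance matrix of $(Y_t)$ are at most

$$4\sup_u\Big|\sum_{j=1}^m\frac{\sin(ju)}j\Big|^2.$$

These trigonometric sums are bounded uniformly in $m$ and $u$ [18]. Hence (ii) holds with an absolute constant $B$.

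The coefficients of $Y_t$ sum to zero, so $\mathrm EY_tW(1)=0$. It follows that $\mathrm EY_t(X_t-X_s)$ is $n^{-1/2}$ times a partial sum, possibly empty, of $1,1/2,\dots,1/m$. It equals $H/\sqrt n\ge\gamma$ when $n|t-s|>m$. Adding the same expression with $s$ and $t$ interchanged proves (iii). Finally, $\gamma|G|\asymp H^2/\gamma\asymp\psi(d)$.

**Proof of (8) for $p\ge2$.** Take the appropriate family and fix a realization satisfying Lemma 4(a) and (b). Enlarge each radius slightly. There are finitely many balls and they are compact, so a sufficiently small enlargement preserves (a). Each $a_t$ is now interior to $\mathcal B_t$. After a translation, (b) shows that all the balls lie in $C_1\mathbb B$, where $C_1$ depends only on $(q,\alpha)$.

We take disjoint scaled copies of this configuration. For an integer $J\ge1$, $i\in\{0,\dots,J-1\}^q$ and $t\in G$, define

$$\tau_{i,t}=\frac{2i+t}{2J},\qquad F_i(x)=c_1\{3C_1b(i/J)+J^{-\alpha}x\},\qquad a(\tau_{i,t})=F_i(a_t).$$

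By (12), the sets $F_i(C_1\mathbb B)$ are disjoint. For $i\ne j$ we have

$$\|\tau_{i,t}-\tau_{j,s}\|\ge\frac{\|i-j\|}{2J},\qquad\|F_i(a_t)-F_j(a_s)\|\le Cc_1\Big(\frac{\|i-j\|}J\Big)^\alpha.$$

Lemma 4(b) controls the pairs with $i=j$. Thus, for a sufficiently small $c_1$ depending only on $(q,\alpha)$, the map $a$ is $\alpha$-Hölder with constant $1/C_b$ on the points $\tau_{i,t}$.

By (12), $a\circ b^{-1}$ is Lipschitz with constant $1/C_b$ on the images of these points. Extend it by Kirszbraun's theorem and compose with $b$. This extends $a$ to a path satisfying (6).

For $r\le c_1/2$, take $J=\lfloor(c_1/(2r))^{1/\alpha}\rfloor$. Choose $(i,t)$ uniformly, let $\tau=\tau_{i,t}$, and let $(z,\rho)$ be the center and radius of $F_i(\mathcal B_t)$. Then

$$r<c_1J^{-\alpha}\|\theta_t\|=\|a(\tau)-z\|<\rho.$$

By Lemma 4(a) and (15), any fixed point belongs to this random ball with probability at most

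$$\eta_0=\frac{4B+4}{\gamma|G|J^q}\le\frac{Cr^p}{\psi(d)}.$$

So (10) holds for every $\epsilon\ge0$, and (11) supplies the first term in (8). Together with Section 3.2, this completes the proof of Theorem 2. □

### 3.4. The Brownian bridge

A vector $W^*$ of independent Brownian bridges drives the limit of the regression quantile process in [1]. Its typical path is already extremal. The normalization below keeps the norm of the path of order one.

**Theorem 3.** *Let $W^*$ be a vector of $d$ independent Brownian bridges, let $a=d^{-1/2}W^*$, and put $\psi(d)=d(\log d)^2/\log\log d$. There is an absolute constant $C$ such that, with probability tending to one, the realized path has both properties below. The path is held fixed in these statements, and $g(x,\tau)=\|x\|^2/2-x'a(\tau)$.*

*(a) If $f$ satisfies Assumption 1(i), and (1) holds with $\epsilon=d^{-2}$, then*

$$\mathrm P^*\Big(\sup_\tau\|\hat x(\tau)-a(\tau)\|>1/2\Big)\le C\eta\psi(d).$$

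*(b) There is a random $f$, convex in $x$, continuous in $\tau$ and attaining its minimum for each $\tau$, such that $\mathrm P(\Delta(x)>0)\le C/\psi(d)$ for every $x$, while every argmin process satisfies $\sup_\tau\|\hat x(\tau)-a(\tau)\|>1/2$ for every outcome.*

**Proof.** Let $\tilde a$ interpolate $a$ linearly on the grid of mesh $d^{-6}$. By chi-square tail bounds, with probability tending to one, $\|a(t)-a(s)\|^2\le2|t-s|$ for all pairs of grid points. Then $\tilde a$ is $1/2$-Hölder with constant at most $3\sqrt2$.

On each grid interval, each coordinate of $\sqrt d(a-\tilde a)$ is a Brownian bridge of duration $d^{-6}$. Its absolute value exceeds $d^{-2}$ somewhere with probability at most $2e^{-2d^2}$. Hence $\sup_\tau\|a(\tau)-\tilde a(\tau)\|\le d^{-2}$ with probability tending to one. Lemma 2 permits this perturbation when $\gamma\ge\gamma_d$ and $d$ is large. The proof of (7), with $r=1/2$, now gives (a).

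For (b), use the family (17). Since the coefficients of $Y_t$ sum to zero, the vectors $\theta_t$ are functions of the bridge path. On the event in Lemma 4, enlarge the balls slightly while preserving the overlap bound. Choose one uniformly and use it in (9). By (15), $\mathrm P(\Delta(x)>0)\le C/\psi(d)$. At the chosen index $t$, Lemma 3 gives $\|\hat x(t)-a(t)\|=\|\theta_t\|>1/2$. □

## Appendix

### A.1. Integration with outer probabilities

**Lemma 5.** *Let $D(\omega)\subset\mathbb R^d$ be open for every $\omega$, and suppose $\mathrm P^*(x\in D)\le\eta$ for every $x$. Then, for every finite Borel measure $\mu$ and every $u>0$,*

$$\mathrm P^*(\mu(D)\ge u)\le\eta\,\mu(\mathbb R^d)/u.$$

**Proof.** Let $(O_j)$ be a countable base of $\mathbb R^d$, and let $E_j$ be a measurable cover of $\{\omega:O_j\subset D(\omega)\}$. The set $F=\bigcup_jO_j\times E_j$ is jointly measurable. Its section at $\omega$ contains $D(\omega)$.

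Its section at $x$ is $\bigcup_{j:x\in O_j}E_j$. Every measurable set containing $\{x\in D\}$ contains each of these $E_j$ up to a null set. This section therefore has probability at most $\eta$. Apply Fubini's theorem and Markov's inequality to $F$. □

### A.2. Proof of Lemma 2

Dividing $[0,1]^q$ into $\lceil L^{1/\alpha}\rceil^q$ equal cubes and rescaling the index reduces the problem to $L=1$. Cubes of diameter at most $(\sqrt\gamma/2)^{1/\alpha}$ then give the bound on $N_1$.

For $N_2$, it suffices to show that every cube $I\subset[0,1]^q$ of side $h$, with $h^q\le c/\Psi(\gamma)$, satisfies

$$a(I)\subset w+M\mathbb B+(\gamma/2)\mathbb B,\qquad\|M\|_F^2\le\gamma,\tag{18}$$

for some $w$ and $M$.

Suppose first that $(q,\alpha)\ne(2,1)$. We use dyadic chaining, as in the proof of the Rademacher–Menshov inequality [17]. Let $w$ be the value of $a$ at the center of $I$. Let $J\ge0$ be the least integer with $(\sqrt q\,h2^{-J})^\alpha\le\gamma/2$. If $J=0$, take $M=0$. Otherwise $2^J\le Ch\gamma^{-1/\alpha}$.

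For $1\le j\le J$, form a matrix $M_j$ with one column for each dyadic subcube of $I$ of generation $j$. That column is the value of $a$ at the center of the subcube minus its value at the center of the parent. Telescoping gives

$$a(I)\subset w+\sum_{j=1}^JM_j\mathbb B+(\gamma/2)\mathbb B,\qquad s_j:=\|M_j\|_F\le Ch^\alpha2^{j(q/2-\alpha)}.$$

Discard the zero matrices and put $s=\sum_js_j$. If none remain, take $M=0$. Otherwise let $M$ consist of the blocks $\sqrt{s/s_j}\,M_j$ placed side by side. Then $\|M\|_F=s$. If $\|u_j\|\le1$ for all $j$, the vector with blocks $\sqrt{s_j/s}\,u_j$ has norm at most one, and $M$ maps it to $\sum_jM_ju_j$. Hence $\sum_jM_j\mathbb B\subset M\mathbb B$. Summing the bounds on $s_j$ gives

$$\|M\|_F^2\le\begin{cases}Ch^{2\alpha},&p<2,\\ Ch\log^2(1/\gamma),&(q,\alpha)=(1,1/2),\\ Ch^q\gamma^{2-p},&p>2.\end{cases}$$

Each bound is at most $\gamma$ when $h^q\le c/\Psi(\gamma)$ and $c$ is small.

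Now let $(q,\alpha)=(2,1)$. For a Lipschitz function $\varphi$ on a square $I$, with average $\bar\varphi$, the potential estimate in [19, Lemma 7.16] states that

$$|\varphi(t)-\bar\varphi|\le C\int_I\frac{\|\nabla\varphi(u)\|}{\|u-t\|}\,\mathrm du,$$

with an absolute constant $C$. It holds for almost every $t\in I$, and hence for every $t$ by continuity of both sides.

Let $w$ be the average of $a$ over $I$, and let $\dot a$ be its $d\times2$ Jacobian, which exists almost everywhere. Apply the estimate to $\varphi=e'a$, where $e\in\mathbb S^{d-1}$. For a small absolute constant $c_2$, the region $\|u-t\|\le c_2\gamma$ contributes at most $\gamma/2$. The Cauchy–Schwarz inequality on its complement gives

$$e'(a(t)-w)\le\frac\gamma2+\Big\{C\log(1/\gamma)\int_I\|\dot a(u)'e\|^2\,\mathrm du\Big\}^{1/2}.$$

Let $M$ be the symmetric square root of $C\log(1/\gamma)\int_I\dot a(u)\dot a(u)'\,\mathrm du$. The right side is then the support function of $M\mathbb B+(\gamma/2)\mathbb B$ at $e$, so the inclusion in (18) holds. Since $\|\dot a\|_F^2\le2$,

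$$\|M\|_F^2\le Ch^2\log(1/\gamma)\le\gamma$$

when $h^2\le c/\Psi(\gamma)$ and $c$ is small. □
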